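\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCD}{\ensuremath{\mathcal{ALC}(\mathfrak{D})}}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}}
\newcommand{\cDom}{\mathfrak{D}}
\newcommand{\cs}{\mathfrak{C}}
\newcommand{\ocs}{\mathfrak{B}}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Mbb}{\mathbb{M}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\CSP}{\operatorname{CSP}}

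\title{A Short Proof of the Complexity of Reasoning in \ALC{}\\ with $\omega$-Admissible Concrete Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concrete domains let description logic concepts compare the data values of an individual and its immediate role successors.
Borgwardt, De Bortoli, and Koopmann showed that consistency of \ALCD{} ontologies is \ExpTime-complete for every $\omega$-admissible concrete domain~$\cDom$ whose constraint satisfaction problem is in \ExpTime.
We give a short, self-contained proof of this theorem.
In place of types or automata, it uses a single kind of object, namely small models of the ABox.
These are obtained from a model of the ontology by restriction, and they are reassembled by gluing them at single elements.
The same proof covers predicate assertions.
\end{abstract}

\noindent\textbf{Keywords:} Description Logics, Concrete Domains, Complexity, Mosaics

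\section{Introduction}
\label{sec:intro}

Ontologies often have to relate data values that belong to different individuals.
In the description logic \ALCD, such values come from a fixed \emph{concrete domain}~$\cDom$ and are accessed by \emph{features}.
Over the ordered rationals, for instance, $\mathsf{Task}\sqsubseteq\forall\,\mathsf{end},\mathsf{next}\;\mathsf{start}.{<}$ says that a task ends before any of its follow-up tasks starts.
With general TBoxes, restrictions of this kind easily cause undecidability.
Lutz and Mili\v{c}i\'c~\cite{LuMi07} obtained decidability for \emph{$\omega$-admissible} domains, which include Allen's interval algebra, RCC8, and $(\mathbb{Q},<,=,>)$~\cite{LuMi07,BaRy22}.
Borgwardt, De Bortoli, and Koopmann~\cite[Theorem~8]{BDK24} then proved that ontology consistency is \ExpTime-complete for every such domain whose constraint satisfaction problem is in \ExpTime.

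Their proof extends type elimination~\cite{Pra79}.
Sequences of types are combined with local constraint systems and successor functions into augmented types, and two augmented types are matched by solving a merged system.
A further structure, the ABox type, represents the named individuals.
Correctness requires translating models into these structures, and translating back by means of a forest of words and an induction over concepts.
Baader et al.~\cite{BBDK25} extend this method to nominals and cardinality constraints.
Demri and Gu~\cite{DeGu26} give another proof, also for richer logics, by reducing consistency to nonemptiness of tree constraint automata and that problem to nonemptiness of B\"uchi tree automata.

We prove the theorem of~\cite{BDK24}, under the same hypotheses, without these intermediate structures.
We write the TBox as $\top\sqsubseteq G$ with $G$ of role depth at most one, and eliminate small interpretations, called \emph{mosaics}, in which some elements may still violate~$G$.
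Three choices make the proof short.
\begin{itemize}
\item Mosaics are ordinary interpretations. The semantics therefore need not be restated as conditions on types, and completeness amounts to restricting a model to a subset.
\item Mosaics are glued at single elements, and each element takes all its outgoing edges from one mosaic, in which it satisfies~$G$. It then satisfies $G$ in the result, with no numbering of successors and no induction over concepts.
\item \emph{Every} mosaic is a model of the whole ABox. This redundancy removes the separate treatment of named individuals, and the algorithm accepts iff any mosaic survives.
\end{itemize}

The general tools are known.
Elimination goes back to Pratt~\cite{Pra79}, and saturated sets of small partial models to N\'emeti's mosaic method~\cite{Nem95}.
We obtain feature values by amalgamation followed by compactness, as in~\cite{LuMi07,BDK24}.
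Matching pieces by their constraints on a shared element corresponds to the projection compatibility of~\cite{DeGu26}.
Our contribution is the simpler decomposition of models.
The only result we use without proof is the \ExpTime-hardness of plain \ALC.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Concrete Domains.}
A \emph{concrete domain} $\cDom$ consists of a non-empty set~$D$ and a relation $P^D\subseteq D^k$ for each predicate~$P$, of arity $k\ge1$, in a non-empty signature.
A \emph{constraint system}~$\cs$ is a set of \emph{constraints} $P(v_1,\dots,v_k)$ on variables, and $V(\cs)$ is the set of its variables.
A \emph{solution} is a map $V(\cs)\to D$ that makes all its constraints true, and $\cs$ is \emph{satisfiable} if it has one.
Satisfiability of finite systems is the problem $\CSP(\cDom)$.
A system~$\cs$ is \emph{complete} if, for each arity~$k$ of the signature, it contains exactly one constraint on each tuple in $V(\cs)^k$.

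\begin{definition}[\cite{BDK24}]
\label{dfn:admissible}
A concrete domain $\cDom$ is \emph{\ExpTime-$\omega$-admissible} if its signature is finite, $\CSP(\cDom)$ is in \ExpTime, and the following conditions hold.\footnote{In~\cite{BDK24}, AP is stated for arbitrary systems. We assume it only for finite complete ones, so every domain considered there is covered.}
\begin{description}
\item[JEPD] For each arity $k$ of the signature, the $k$-ary relations partition $D^k$.
\item[JD] Equality on $D$ is definable by a formula without quantifiers and equality.
\item[AP] If two finite, complete, satisfiable systems contain the same constraints on their shared variables, then their union is satisfiable.
\item[Compactness] A countable system is satisfiable if all its finite subsets are.
\end{description}
\end{definition}

\paragraph{Ontologies with Concrete Domain Constraints.}
We use the standard syntax and semantics of \ALC~\cite{BHLS17}.
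In \ALCD, an interpretation~$\Imc$ also assigns a partial function $f^\Imc\colon\Delta^\Imc\to D$ to each \emph{feature}~$f$.
As in~\cite{BDK24}, a \emph{feature path} has the form $f$ or $rf$, where $r$ is a role name.
The \emph{values} of the path~$f$ at~$d$ consist of $f^\Imc(d)$, if defined, and those of~$rf$ are the $f$-values of the $r$-successors of~$d$.
For a $k$-ary predicate~$P$ and paths $p_1,\dots,p_k$, the concept $\exists p_1,\dots,p_k.P$ holds at~$d$ if some tuple of values of $p_1,\dots,p_k$ at~$d$ belongs to~$P^D$.
The concept $\forall p_1,\dots,p_k.P$ holds if all such tuples do.
An \emph{ontology} $\Omc=\Amc\cup\Tmc$ has a finite ABox~$\Amc$ of assertions $C(a)$ and $r(a,b)$ and a finite TBox~$\Tmc$ of inclusions $C\sqsubseteq C'$.
It is \emph{consistent} if it has a model.

We use a standard normal form.
Rewrite $\forall r.C$ as $\neg\exists r.\neg C$ and, by JEPD, $\forall p_1,\dots,p_k.P$ as the conjunction of $\neg\exists p_1,\dots,p_k.Q$ over all $k$-ary $Q\ne P$.
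Working from the inside out, replace the concept~$C$ in each $\exists r.C$ and each $C(a)$ by a fresh name~$A_C$, and add $A_C\sqsubseteq C$ and $C\sqsubseteq A_C$.
Finally, let $G$ be the conjunction of $\neg C\sqcup C'$ over all inclusions $C\sqsubseteq C'$.
These steps take polynomial time and do not affect consistency.
So we may assume that all concept assertions use concept names and that
\[
  \Tmc=\{\top\sqsubseteq G\},
\]
where $G$ is a Boolean combination of concepts $A$, $\exists r.A$, and $\exists p_1,\dots,p_k.P$, with $A$ ranging over concept names.

\section{Consistency in \ALCD}
\label{sec:consistency}

Fix an \ExpTime-$\omega$-admissible domain~$\cDom$, and let $\Omc=\Amc\cup\{\top\sqsubseteq G\}$ be in normal form.
Only the names and features that occur in~$\Omc$ are interpreted.
Let $m$ be the number of individual names in~$\Amc$, and $\ell$ the number of occurrences of role names in~$G$.

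For an interpretation~$\Jmc$, take a variable~$f^d$ whenever $f^\Jmc(d)$ is defined.
The \emph{diagram} $\diag(\Jmc)$ is the set of all constraints that are true under $f^d\mapsto f^\Jmc(d)$.
By JEPD, it is complete and mentions all these variables.
Also by JEPD, a solution of a complete system makes no further constraints on its variables true.
Hence, if $h$ solves $\diag(\Jmc)$, then the interpretation~$\Jmc^h$ obtained by changing each value $f^\Jmc(d)$ to $h(f^d)$ has the same diagram as~$\Jmc$.
Since concepts depend on feature values only through the diagram,
\begin{equation}
\label{eq:values}
  G^{\Jmc^h}=G^{\Jmc}.
\end{equation}

\begin{definition}
\label{dfn:mosaic}
An element $d$ of an interpretation $\Jmc$ is \emph{good} if $d\in G^\Jmc$.
Its \emph{profile} is
\[
  \{A\mid A\text{ is a concept name},\ d\in A^\Jmc\}\;\cup\;\{P(f_1,\dots,f_k)\mid P(f_1^d,\dots,f_k^d)\in\diag(\Jmc)\}.
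\]
A \emph{mosaic} is a model of~$\Amc$ with at most $(m+1)(\ell+1)$ elements in which all named elements are good.
A set~$\Mbb$ of mosaics is \emph{saturated} if every profile that occurs in a member of~$\Mbb$ is the profile of a good element in some member of~$\Mbb$.
\end{definition}

Note that the profile of~$d$ determines which features are defined at~$d$.
As an example, let $\Amc=\emptyset$ and $G=\exists f,rf.{<}$ over $(\mathbb{Q},<,=,>)$.
A single $r$-edge from an element with $f$-value~$0$ to an element with $f$-value~$1$ is a mosaic.
Only the first element is good, but both have the profile $\{{=}(f,f)\}$, so this mosaic alone forms a saturated set.
The proof below glues copies of it into an infinite path and only then chooses the feature values.

\subsection{The Mosaic Elimination Algorithm}

To write down a mosaic, rename its elements to $1,\dots,n$ and list its diagram and its interpretation of the concept, role, and individual names.
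This \emph{code} determines the profiles and the good elements.
Algorithm~\ref{alg:elimination} represents mosaics by their codes, of which there are finitely many.

\begin{algorithm}[ht]
\caption{Mosaic elimination for \ALCD}
\label{alg:elimination}
\begin{algorithmic}[1]
\Require An ontology $\Omc$ in normal form
\Ensure Whether $\Omc$ is consistent
\State $\Mbb\gets$ all mosaics for $\Omc$
\While{some $\Jmc\in\Mbb$ has an element whose profile no good element in a member of $\Mbb$ has}
\State remove $\Jmc$ from $\Mbb$
\EndWhile
\State \textbf{return} \textsc{consistent} if $\Mbb\neq\emptyset$, and \textsc{inconsistent} otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Soundness]
\label{lem:soundness}
If some mosaic survives the elimination, then $\Omc$ has a model.
\end{lemma}

\begin{proof}
The final set~$\Mbb$ is non-empty and saturated.
We construct a finite or infinite sequence $\Jmc_0,\Jmc_1,\dots$ of members of~$\Mbb$ with renamed elements.
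Each element will receive a \emph{home}, which is one~$\Jmc_n$ in which it is good.

Choose $\Jmc_0$ arbitrarily and make it the home of its named elements.
Given $\Jmc_0,\dots,\Jmc_{n-1}$, stop if all their elements have a home.
Otherwise, among those without one, let $d_n$ be one that was introduced earliest.
By saturation, we can choose~$\Jmc_n$ so that it contains $d_n$ as a good element with the same profile as before, and all its other elements are new.
Make $\Jmc_n$ the home of~$d_n$.
Since mosaics are finite, every element eventually receives a home.
Each element has the same profile in all~$\Jmc_n$ that contain it.

We show by induction that $\cs_n:=\diag(\Jmc_0)\cup\dots\cup\diag(\Jmc_n)$ is satisfiable.
This is clear for $n=0$.
For $n>0$, take a solution of~$\cs_{n-1}$ and let $\ocs\supseteq\cs_{n-1}$ consist of all constraints on $V(\cs_{n-1})$ that it makes true.
Both $\ocs$ and $\diag(\Jmc_n)$ are finite, complete, and satisfiable.
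They share only the variables~$f^{d_n}$.
On these, both contain the constraints given by the profile of~$d_n$ and, being complete, no others.
By AP, $\ocs\cup\diag(\Jmc_n)$ is satisfiable, and so is its subset~$\cs_n$.
Compactness now yields a solution~$h$ of $\bigcup_n\cs_n$.

Define $\Imc$ on the union of the domains of the~$\Jmc_n$.
Each element~$d$ has exactly the concept names and role successors that it has in its home.
Put $f^\Imc(d):=h(f^d)$ if $f$ occurs in the profile of~$d$, and leave $f^\Imc(d)$ undefined otherwise.
Interpret the individual names as in~$\Jmc_0$.
Then $\Imc\models\Amc$, because $\Jmc_0$ is a model of~$\Amc$ and is the home of all named elements of~$\Imc$.

Finally, let $d$ be any element and $\Jmc$ its home.
By~\eqref{eq:values}, $d\in G^{\Jmc^h}$.
In $\Imc$ and in~$\Jmc^h$, the element~$d$ has the same successors for each role, and $d$ and these successors have the same concept names and feature values.
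The truth of~$G$ at~$d$ depends on nothing else, so $d\in G^\Imc$.
\end{proof}

\begin{lemma}[Completeness]
\label{lem:completeness}
If $\Omc$ has a model, then some mosaic survives the elimination.
\end{lemma}

\begin{proof}
Let $\Imc\models\Omc$ and $d\in\Delta^\Imc$, and let $X$ consist of~$d$ and the named elements.
For each $e\in X$ and each restriction $\exists r.A$ or $\exists p_1,\dots,p_k.P$ in~$G$ that holds at~$e$, choose successors of~$e$ that witness it, one per occurrence of a role name.
Let $\Jmc_d$ be the restriction of~$\Imc$ to~$X$ and the chosen successors.
It has at most $(m+1)(\ell+1)$ elements and satisfies~$\Amc$.
At each $e\in X$, the true restrictions of~$G$ stay true because their witnesses are kept, and the false ones stay false because they are existential.
So all elements of~$X$ are good in~$\Jmc_d$, and $\Jmc_d$ is a mosaic.

Passing to a subset does not change profiles.
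Thus every element~$e$ of~$\Jmc_d$ has the same profile in~$\Jmc_e$, where it is good.
The non-empty set $\{\Jmc_d\mid d\in\Delta^\Imc\}$ is therefore saturated.
None of its members can be the first among them to be removed, so all of them survive.
\end{proof}

\begin{theorem}
\label{thm:main}
For every \ExpTime-$\omega$-admissible concrete domain~$\cDom$, consistency of \ALCD{} ontologies is \ExpTime-complete.
\end{theorem}

\begin{proof}
Consistency is \ExpTime-hard already for \ALC{} with general TBoxes~\cite{Sch91,BHLS17}.
Algorithm~\ref{alg:elimination} is correct by Lemmas~\ref{lem:soundness} and~\ref{lem:completeness}, so it remains to bound its running time.

Mosaics have polynomially many elements, and the signature of~$\cDom$ is fixed and finite.
Hence codes have polynomial length, and we can enumerate all candidate codes in exponential time.
A candidate describes an interpretation iff its constraint system is complete and satisfiable, since any solution then supplies feature values with exactly this diagram.
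This takes one call to $\CSP(\cDom)$ on an input of polynomial size.
The profiles, the good elements, and satisfaction of~$\Amc$ can be read off the code in polynomial time.
So the first line takes exponential time, and the loop takes time polynomial in the total size of the codes.
\end{proof}

\section{Concrete Domain Assertions}
\label{sec:assertions}

Two further kinds of ABox assertions are treated in~\cite{BDK24}.
A \emph{predicate assertion} $P(f_1(a_1),\dots,f_k(a_k))$ requires the values $f_i^\Imc(a_i^\Imc)$ to be defined and to form a tuple in~$P^D$.
A \emph{feature assertion} $f(a,c)$, where $c\in D$, requires $f^\Imc(a^\Imc)=c$.
Since mosaics are models of the ABox, the first kind needs no reduction.

\begin{corollary}
\label{cor:predicate}
For every \ExpTime-$\omega$-admissible~$\cDom$, consistency of \ALCD{} ontologies with predicate assertions is \ExpTime-complete.
\end{corollary}

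\begin{proof}
Allow predicate assertions in~$\Amc$ throughout Section~\ref{sec:consistency}.
Each of them says that one constraint on named elements belongs to the diagram.
It can thus be checked on a code.
It holds in the interpretation~$\Imc$ of Lemma~\ref{lem:soundness} because $h$ solves $\diag(\Jmc_0)$, and in each~$\Jmc_d$ of Lemma~\ref{lem:completeness} because the named elements keep their values.
\end{proof}

For feature assertions, we recall the reduction of~\cite{BDK24}.
It requires $\cDom$ to be \emph{homogeneous}, meaning that isomorphisms between finite substructures extend to automorphisms.

\begin{corollary}
Let $\cDom$ be \ExpTime-$\omega$-admissible and homogeneous, with constants encoded so that its predicates can be evaluated on them in exponential time.
Then consistency of \ALCD{} ontologies with predicate and feature assertions is \ExpTime-complete.
\end{corollary}

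\begin{proof}
Replace the feature assertions by the polynomially many assertions $P(f_1(a_1),\dots,f_k(a_k))$ for which there are $f_i(a_i,c_i)\in\Amc$ with $(c_1,\dots,c_k)\in P^D$.
Every model of the original ontology satisfies them.
Conversely, let $\Imc$ be a model of the new ontology.
By JEPD, the correspondence $f^\Imc(a^\Imc)\mapsto c$, for $f(a,c)\in\Amc$, preserves all predicates in both directions.
By JD, it is therefore well defined and injective, so it extends to an automorphism of~$\cDom$.
Applying this automorphism to all feature values of~$\Imc$ gives a model of the original ontology.
Now use Corollary~\ref{cor:predicate}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Over an \ExpTime-$\omega$-admissible domain, an \ALCD{} ontology in normal form is consistent exactly if it has a non-empty saturated set of mosaics, and this gives the \ExpTime{} bound of~\cite{BDK24}.
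The two lemmas use only two properties of~$G$.
Its truth at an element depends only on the outgoing edges of that element and on the concept names and constraints of the element and its successors.
Moreover, it is preserved in every restriction of an interpretation that keeps the element and a small set of witnesses.
Condition JD is needed only for feature assertions.
We have not treated the richer logics of~\cite{BBDK25,DeGu26}.
For nominals or inverse roles, mosaics would have to agree on more than the profile of one element.

\end{document}
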